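# Augmented Lagrange Multipliers for Semi-infinite Programming Problems under Rough Random Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study finitely supported augmented Lagrange multipliers of a nonconvex semi-infinite programming problem whose objective is perturbed by a linear term and whose constraints are perturbed by a function of the index. The index set is a compact subset of a Euclidean space, the objective is lower semicontinuous, and the constraint function satisfies a mixed Lipschitz condition. Let $\alpha<2$. For almost every perturbation of class $C^\alpha$, in the sense of prevalence, a feasible problem that satisfies a boundedness assumption has the same unique solution as one of its finite discretizations. It also has an augmented Lagrange multiplier for every valley at 0 augmenting function with growth of order at most one. No optimality condition or constraint qualification is assumed. For unrestricted variables and twice continuously differentiable data, growth of order two is allowed, provided that the augmenting function may involve finitely many indices outside the support of the multiplier. Examples show that the result fails for $\alpha\ge2$, and that the linear term cannot be omitted for any $\alpha>1$.

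**Keywords** Semi-infinite programming · Augmented Lagrange multiplier · Valley at 0 augmenting function · Discretization · Prevalence · Gaussian measure

**Mathematics Subject Classification** 90C26 · 90C34 · 90C46

## 1 Introduction

A semi-infinite programming problem (SIP) has finitely many variables and infinitely many constraints. Many methods for solving it work with a finite part of the constraints at a time; see Hettich and Kortanek [1]. It is therefore useful to know when a single finite part suffices, and when that part can be moved into the objective with a finite penalty. A finitely supported augmented Lagrange multiplier certifies both properties.

Augmented Lagrangian duality for nonconvex problems was developed by Rockafellar [2], and for general convex augmenting functions by Rockafellar and Wets [3]. Zhou and Yang [4] worked with nonconvex augmenting functions having a valley at 0. Second-order conditions for the existence of multipliers were given by Shapiro and Sun [5] for cone constraints, and by Rückmann and Shapiro [6] for SIP under the reduction approach.

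Our starting point is the theorem of Burachik, Yang and Zhou [7, Theorem 4.1]. It provides an augmented Lagrange multiplier of SIP for valley at 0 augmenting functions with growth of order $p\le1$. Besides boundedness assumptions, it requires twice continuously differentiable data, a KKT point, a second-order sufficient condition, and that this point be the unique global solution of a discretized problem. Dolgopolik [8, 9] showed that, under a boundedness condition, global existence reduces to local existence near the optimal solutions, and extended this principle to well-posed infinite-dimensional problems in [10]. The local property is then a hypothesis, to be checked through optimality conditions.

For finitely many smooth constraints, such conditions hold after almost every perturbation of the linear term and of the right-hand side (Spingarn and Rockafellar [11]). For SIP there is an obstruction. Its second-order conditions contain an extra term that accounts for the movement of the active indices [1, 12], and a finite discretization does not reproduce this term. As Example 4.1 shows, multipliers can be absent on an open set of $C^2$ perturbations.

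We prove that this obstruction disappears for perturbations of any smoothness below two. Suppose that the constraint function satisfies a mixed Lipschitz condition, and perturb it by a Gaussian field of smoothness $\nu<2$, such as a Matérn field. For almost every realization and almost every linear term, the boundedness assumptions alone then yield a unique solution, an exact finite discretization and an augmented Lagrange multiplier (Theorem 4.1). The objective need only be lower semicontinuous. Thus differentiability, the KKT conditions, the second-order condition and the hypothesis on the discretized problem are all removed. In exchange, the conclusion concerns almost every perturbation and not a prescribed one. It implies prevalence, in the sense of Hunt, Sauer and Yorke [13], in $\mathbb R^n\times C^\alpha$ for every $\alpha<2$, and this range is exact. For twice continuously differentiable data we also show that the local hypotheses of [7] hold almost surely at every local minimizer, and we reach growth of order $p\le2$ (Theorem 5.1).

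The proof uses two known generic properties: calmness for almost every shift of the constraints (Clarke [14]) and quadratic growth for almost every linear term (see Drusvyatskiy and Lewis [15]). The main step is a multiscale estimate showing that almost active indices cannot accumulate at a solution. The idea that noise rules out near ties comes from the isolation lemma of Mulmuley, Vazirani and Vazirani [16] and its use by Beier and Vöcking [17]. Our sets of almost active indices resemble the contact sets of Lipschitz minorants, which Abramson and Evans [18] showed to be discrete for Brownian motion. Here the noise may be differentiable, and the point at which the constraints are evaluated depends on the noise. We handle both difficulties by following a nested family of approximate minimizers.

Section 2 contains the definitions and a deterministic existence criterion. Section 3 proves the isolation of active indices. The main theorem and the examples are in Sect. 4, twice differentiable data are treated in Sect. 5, and Sect. 6 lists some open questions.

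## 2 Preliminaries

Let $X\subset\mathbb R^n$ be closed and $\Omega\subset\mathbb R^d$ compact, both nonempty. Let $f:X\to\mathbb R$ be lower semicontinuous (lsc) and $g:X\times\Omega\to\mathbb R$ continuous. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^n$ and $|\cdot|$ for the maximum norm on $\mathbb R^d$. For $(c,y)\in\mathbb R^n\times C(\Omega)$ consider

$$\min_{x\in X}\ f_c(x):=f(x)+\langle c,x\rangle\quad\text{subject to}\quad h(x,\omega):=g(x,\omega)+y(\omega)\le0,\ \ \omega\in\Omega. \tag{SIP}$$

Its optimal value is denoted by $\mathrm{val}$, and $I(x):=\{\omega:h(x,\omega)=0\}$ is the active set at a feasible point $x$. For compact $\Gamma\subset\Omega$ put $h_\Gamma(x):=\max_{\omega\in\Gamma}h(x,\omega)$ and $h_\Gamma^+:=\max\{h_\Gamma,0\}$, with $h_\emptyset^+:=0$. We write $h^y$ when the dependence on $y$ matters.

**Assumption 2.1** There is $\beta\in(0,1]$ such that every compact $K\subset X$ admits $L>0$ with

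$$|g(x,\omega)-g(x,\omega')-g(x',\omega)+g(x',\omega')|\le L\|x-x'\|\,|\omega-\omega'|^\beta \tag{1}$$

for all $x,x'\in K$ and $\omega,\omega'\in\Omega$.

The case $\beta=1$ is the *mixed Lipschitz condition*. It holds, for instance, if $g$ is the restriction of a $C^2$ function on $\mathbb R^n\times\mathbb R^d$. Note that $h$ satisfies (1) with the same constant for every $y$.

### 2.1 Discretizations and Augmented Lagrange Multipliers

For finite $\Gamma\subset\Omega$, let $(P^\Gamma)$ be the problem obtained from (SIP) by keeping only the constraints indexed by $\Gamma$. An *augmenting function* is a function $\sigma:\mathbb R^\Gamma\to\mathbb R_+$ with $\sigma(0)=0$.

**Definition 2.1** An augmenting function $\sigma$ has a *valley at 0* if $\inf\{\sigma(z):\|z\|_1\ge\rho\}>0$ for every $\rho>0$. It is *of order $p$* if, in addition, $\liminf_{z\to0}\sigma(z)/\|z\|_1^p>0$.

A function of order $p$ is also of every larger order. The functions in [7, Theorem 4.1] are of order 1, as is $\|z\|_1$, which gives the sharp Lagrangian. The proximal Lagrangian corresponds to a function of order 2.

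Call $(x,z)\in X\times\mathbb R^\Gamma$ *admissible* if $h(x,\omega)+z(\omega)\le0$ for all $\omega\in\Gamma$.

**Definition 2.2** A vector $\lambda\in\mathbb R^\Gamma$ is an *augmented Lagrange multiplier of (SIP) on $\Gamma$* if $\mathrm{val}$ is finite and there is $r\ge0$ such that

$$f_c(x)-\langle\lambda,z\rangle+r\sigma(z)\ge\mathrm{val}\quad\text{for all admissible }(x,z). \tag{2}$$

When all entries of $\lambda$ are nonzero, this is [7, Definition 2.2]. Indeed, the perturbations there range over $\mathbb R^\Omega$, and their values outside $\Gamma=\operatorname{supp}\lambda$ are free and carry no cost.

The following assumption on $(c,y)$ plays the role of conditions (i) and (ii) in [7, Theorem 4.1].

**Assumption 2.2** Problem (SIP) is feasible, and $f_c$ and each $g(\cdot,\omega)$ are bounded below on $X$. Moreover, for some finite $\Gamma_0\subset\Omega$ and $\rho_0>0$, the set

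$$\Theta:=\{x\in X: f_c(x)\le\mathrm{val}+\rho_0,\ h(x,\omega)\le\rho_0\ \ \forall\omega\in\Gamma_0\}$$

is bounded.

In this case $\Theta$ is compact, and the solution set of (SIP) is a nonempty subset of $\Theta$. If $X$ is compact, the assumption reduces to feasibility.

**Lemma 2.1** *(i) If an augmented Lagrange multiplier on $\Gamma$ exists for some augmenting function, then $(P^\Gamma)$ and (SIP) have the same optimal value.*

*(ii) Let Assumption 2.2 hold, let $\lambda\in\mathbb R_+^\Gamma$, and let $\sigma$ have a valley at 0. If, for some $r$ and $\rho>0$, the inequality in (2) holds for all admissible pairs with $\|z\|_1\le\rho$, then $\lambda$ is an augmented Lagrange multiplier on $\Gamma$.*

*Proof* For (i), take $z=0$ in (2). For (ii), an admissible pair satisfies $f_c(x)-\langle\lambda,z\rangle\ge f_c(x)+\sum_{\omega\in\Gamma}\lambda(\omega)h(x,\omega)$, which is bounded below. Since $\sigma$ is bounded away from zero on $\{\|z\|_1>\rho\}$, a larger $r$ covers the remaining pairs. □

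The next criterion combines the localization principle of [8] with a finite covering argument.

**Proposition 2.1** *Let Assumption 2.2 hold. Suppose that every solution of (SIP) is a strict local minimizer on $X$ of $f_c+rh_I^+$ for some finite $I\subset\Omega$ and $r\ge0$. Then there is a finite $\Gamma\supset\Gamma_0$ such that $(P^\Gamma)$ and (SIP) have the same solutions, and every $\lambda\in\mathbb R_+^\Gamma$ is an augmented Lagrange multiplier on $\Gamma$ for every $\sigma$ of order 1. Any larger finite set has the same properties.*

*Proof* Each $\bar x\in\Theta$ has a neighborhood in $X$ on which $f_c+rh_I^+>\mathrm{val}$, for some finite $I$ and some $r$, except at $\bar x$ itself when $\bar x$ is a solution. For a solution this is the hypothesis. If $f_c(\bar x)>\mathrm{val}$, it follows from lower semicontinuity. In the remaining case $h(\bar x,\omega)>0$ for some $\omega$, and we take $I=\{\omega\}$ and $r$ large.

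Cover $\Theta$ by finitely many of these neighborhoods. Let $\Gamma$ contain $\Gamma_0$ and the corresponding sets $I$, and let $r_0$ be the largest corresponding $r$. Then

$$f_c+r_0h_\Gamma^+\ge\mathrm{val}\quad\text{on }\Theta,$$

with equality only at solutions. Outside $\Theta$, the inequality $h_\Gamma^+(x)\le\rho_0$ implies $f_c(x)>\mathrm{val}$. Hence the two problems have the same solutions.

An admissible pair satisfies $h_\Gamma^+(x)\le\|z\|_1$. If $\|z\|_1\le\rho_0$, it follows that $f_c(x)\ge\mathrm{val}-r_0\|z\|_1$. Choose $s>0$ with $\sigma(z)\ge s\|z\|_1$ near $0$. Then (2) holds for small $z$ with $r=(r_0+\|\lambda\|_\infty)/s$, and Lemma 2.1(ii) applies. □

In the setting of [7, Theorem 4.1], the local hypothesis of Proposition 2.1 is supplied by the second-order condition, through the exact penalty theorem of Han and Mangasarian [19]. We shall obtain it from the perturbation instead.

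### 2.2 Random Perturbations

Put $\delta_k:=2^{-k}$ for $k\ge0$. Let $\mathcal Q_k$ be the family of closed dyadic cubes of side $\delta_k$ that meet $\Omega$, so that $\#\mathcal Q_k=O(2^{kd})$. Fix a $C^\infty$ function $\varphi:\mathbb R^d\to[0,1]$ equal to 1 for $|\omega|\le1/2$ and to 0 for $|\omega|\ge3/2$. For $Q\in\mathcal Q_k$ with center $\omega_Q$, set

$$\varphi_Q(\omega):=\varphi\big((\omega-\omega_Q)/\delta_k\big).$$

**Definition 2.3** Let $\nu>0$. A Gaussian measure $\mu$ on $C(\Omega)$, with arbitrary mean, is *$\nu$-rough* if its Cameron–Martin space $H$ contains the constants and all $\varphi_Q|_\Omega$, and there is $C_0>0$ such that

$$\|\varphi_Q\|_H\le C_0\delta_k^{-\nu}\quad\text{for all }k\ge0,\ Q\in\mathcal Q_k.$$

**Example 2.1** For $y_0\in C(\Omega)$ and independent standard normal variables $\xi,\xi_Q$, the law of

$$y_0+\xi+\sum_{k\ge0}\sum_{Q\in\mathcal Q_k}\delta_k^\nu\,\xi_Q\,\varphi_Q \tag{3}$$

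is $\nu$-rough with $C_0=1$. The supports on each level have bounded overlap, and $\mathbb E\max_{Q\in\mathcal Q_k}|\xi_Q|=O(\sqrt{k+1})$. Hence the series converges almost surely in the Hölder space $C^\alpha(\mathbb R^d)$ for every $\alpha<\nu$.

A Matérn field of smoothness $\nu$ is also $\nu$-rough. Its Cameron–Martin space consists of the restrictions to $\Omega$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ [20, Chap. 10], in which $\varphi_Q$ has norm $O(\delta_k^{-\nu})$. Multiplying a $\nu$-rough field by a positive constant, however small, keeps it $\nu$-rough.

We use the Cameron–Martin theorem [21, Sect. 2.4] in the following form. For $w\in H$ and Borel $E\subset C(\Omega)$,

$$\mu(E+w)=\int_E\exp\big(-\hat w-\tfrac12\|w\|_H^2\big)\,d\mu,$$

where $\hat w$ is a centered normal variable of variance $\|w\|_H^2$. In particular, translation by $w$ preserves null sets. If $\|w\|_H\le u\le1$, the integrand is at least $1/5$ on $\{\hat w\le1\}$, and therefore

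$$\mu(E)\le5\mu(E+w)+\exp\big(-1/(2u^2)\big). \tag{4}$$

A subset of $\mathbb R^n\times C(\Omega)$ is called *null* if it is null for the product of Lebesgue measure and $\mu$.

**Lemma 2.2** *Let $S\subset\mathbb R^n\times C(\Omega)$ be Borel and $w_1,\dots,w_m\in H$. If, for every $y$, the set $\{(c,s)\in\mathbb R^n\times\mathbb R^m:(c,y+\sum_js_jw_j)\in S\}$ has Lebesgue measure zero, then $S$ is null.*

*Proof* By Fubini's theorem, the translate $S-(0,\sum_js_jw_j)$ is null for some $s$. Translation by an element of $H$ preserves null sets. □

## 3 Isolation of Active Indices

In this section Assumption 2.1 holds and $\mu$ is $\nu$-rough with $\nu<2\beta$. We set

$$q:=\beta+\nu/2,\qquad\gamma:=\beta+q/2,\qquad\text{so that}\qquad\nu<q<2\beta,\quad\beta<\gamma<2\beta. \tag{5}$$

**Definition 3.1** A point $x^*\in X$ has *isolated indices* if the set $I$ of maximizers of $h(x^*,\cdot)$ on $\Omega$ is finite and, for some $a>0$,

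$$h(x^*,\omega)\le h_\Omega(x^*)-a\operatorname{dist}(\omega,I)^\gamma\quad\forall\omega\in\Omega. \tag{6}$$

At such a point, the constraints outside $I$ are invisible to second order.

**Lemma 3.1** *If $x^*$ has isolated indices, then $h_\Omega(x)\le h_I(x)+o(\|x-x^*\|^2)$ as $x\to x^*$ in $X$.*

*Proof* Take $L$ from (1) for a compact neighborhood of $x^*$ in $X$, and put $t=\|x-x^*\|$. Given $\omega\in\Omega$, let $\omega_0$ be a nearest point of $I$ and $s=|\omega-\omega_0|$. By (1) and (6),

$$h(x,\omega)-h(x,\omega_0)\le Lts^\beta-as^\gamma.$$

The right-hand side is positive only if $s^{\gamma-\beta}<Lt/a$. It is therefore at most $Lt(Lt/a)^{\beta/(\gamma-\beta)}$, and $\beta/(\gamma-\beta)>1$ by (5). □

For the rest of the section fix a nonempty compact $K\subset X$ with constant $L$ in (1), a vector $c$, and numbers $r,\kappa>0$. Define

$$F(x,y):=f_c(x)+r\,(h^y_\Omega)^+(x),\qquad x\in K,$$

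and

$$\tau_k:=\delta_k^q/C_0,\qquad b_k:=2r\sum_{j\ge k}\tau_j,\qquad\varepsilon_k:=L(b_k/\kappa)^{1/2}=\varepsilon_0\delta_k^{q/2}.$$

The points at which $F(\cdot,y)$ has quadratic growth up to the error $b_k$ form the set

$$A_k(y):=\{x\in K:F(x,y)+\kappa\|x'-x\|^2\le F(x',y)+b_k\ \ \forall x'\in K\}.$$

Since $|F(x,y)-F(x,y')|\le r\|y-y'\|_\infty$ and $b_k=b_{k+1}+2r\tau_k$, we have

$$A_{k+1}(y)\subset A_k(y')\quad\text{whenever }\|y-y'\|_\infty\le\tau_k. \tag{7}$$

Adding the defining inequalities of two points of $A_k(y)$ gives

$$L\|x-x'\|\le\varepsilon_k\quad\forall x,x'\in A_k(y). \tag{8}$$

Let $Z_k(y)$ be the set of all $\omega\in\Omega$ for which some $x\in A_k(y)$ satisfies

$$h^y(x,\omega')\le h^y(x,\omega)+\varepsilon_k|\omega'-\omega|^\beta\quad\forall\omega'\in\Omega. \tag{9}$$

We call such an $x$ a *witness* for $\omega$. Clearly $Z_{k+1}(y)\subset Z_k(y)$. Because $f$ is lsc and $K$ is compact, $A_k$ and $Z_k$ have closed graphs.

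For $Q\in\mathcal Q_k$, let $Q^\#:=\{\omega:\frac32\delta_k\le|\omega-\omega_Q|\le\frac92\delta_k\}$. Then $\varphi_Q=1$ on $Q$ and $\varphi_Q=0$ on $Q^\#$. Consider the closed sets

$$E_Q:=\{y:Z_{k+1}(y)\text{ meets both }Q\text{ and }Q^\#\},\qquad D_Q:=\{y:Z_k(y)\text{ meets }Q\}.$$

The next lemma bounds the probability of a near tie at $Q$ by a small multiple of the probability that $Q$ is relevant at all. This relative form avoids a loss proportional to the number of cubes.

**Lemma 3.2** *Put $\eta_k:=16\varepsilon_k\delta_k^\beta$. For every $Q\in\mathcal Q_k$,*

$$\mu(E_Q)\le\frac{5\eta_k}{\tau_k}\,\mu(D_Q)+\exp\big(-\tfrac12\delta_k^{2(\nu-q)}\big).$$

*Proof* Let $y\in E_Q$ and $0\le s\le\tau_k$, and put $y_s:=y+s\varphi_Q$. Choose $\omega_1\in Q\cap Z_{k+1}(y)$ with witness $x_1\in A_{k+1}(y)$.

*Step I* We show that $y_s\in D_Q$. By (7), $x_1\in A_k(y_s)$. The function $\varphi_Q$ attains its maximum at $\omega_1$, and $\varepsilon_{k+1}\le\varepsilon_k$. Hence (9) holds for $y_s$, $x_1$ and $\omega_1$, that is, $\omega_1\in Z_k(y_s)$.

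*Step II* We show that $y_s\in E_Q$ implies $s<\eta_k$. Choose $\omega_2\in Q^\#\cap Z_{k+1}(y_s)$ with witness $x_2\in A_{k+1}(y_s)$. The two witnesses give

$$h^y(x_1,\omega_2)\le h^y(x_1,\omega_1)+\varepsilon_{k+1}|\omega_1-\omega_2|^\beta,$$

$$h^y(x_2,\omega_1)+s\le h^y(x_2,\omega_2)+\varepsilon_{k+1}|\omega_1-\omega_2|^\beta.$$

By (7), both $x_1$ and $x_2$ lie in $A_k(y)$. Adding the inequalities and using (1), (8) and $|\omega_1-\omega_2|\le5\delta_k$, we obtain

$$s\le\big(L\|x_1-x_2\|+2\varepsilon_{k+1}\big)|\omega_1-\omega_2|^\beta\le15\varepsilon_k\delta_k^\beta<\eta_k.$$

*Step III* By the first two steps, the translates $E_Q+i\eta_k\varphi_Q$, $i=0,\dots,\lfloor\tau_k/\eta_k\rfloor$, are pairwise disjoint subsets of $D_Q$. There are at least $\tau_k/\eta_k$ of them, so one has measure at most $(\eta_k/\tau_k)\mu(D_Q)$. Each of these shifts has $H$-norm at most $\tau_kC_0\delta_k^{-\nu}=\delta_k^{q-\nu}\le1$. Now apply (4). □

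**Lemma 3.3** *For $\mu$-almost every $y$ there is $k_1$ such that, for every $k\ge k_1$, no two points of $Z_{k+1}(y)$ are at a distance in $[2\delta_k,4\delta_k]$.*

*Proof* Let $T_k(y)$ be the number of cubes $Q\in\mathcal Q_k$ with $y\in E_Q$. If two points of $Z_{k+1}(y)$ are at a distance in $[2\delta_k,4\delta_k]$ and one lies in $Q$, then the other lies in $Q^\#$, so $y\in E_Q$. It thus suffices to prove $\sum_k\mathbb E\,T_k<\infty$.

Let $N_k(y)$ be the largest size of a subset of $Z_k(y)$ whose points have mutual distances greater than $4\delta_k$. Then $N_k\le\#\mathcal Q_k$, and $N_k$ is Borel, since each set $\{N_k\ge m\}$ is a countable union of closed sets.

We claim that

$$N_{k+1}\le N_k+T_k. \tag{10}$$

Take a set realizing $N_{k+1}(y)$. Its mutual distances exceed $2\delta_k$, so each cube of $\mathcal Q_k$ contains at most one of its points. Delete the points that have another point of the set within distance $4\delta_k$. Each deleted point lies in a cube counted by $T_k(y)$. The remaining points belong to $Z_k(y)$ and have mutual distances greater than $4\delta_k$. This proves (10).

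The balls of radius $4\delta_k$ around a set realizing $N_k(y)$ cover $Z_k(y)$, and each meets at most $10^d$ cubes of $\mathcal Q_k$. Hence $\sum_{Q\in\mathcal Q_k}\mu(D_Q)\le10^d\,\mathbb E\,N_k$. Summing Lemma 3.2 over $Q$ yields

$$\mathbb E\,T_k\le\theta_k\,\mathbb E\,N_k+e_k, \tag{11}$$

where

$$\theta_k:=\frac{5\cdot10^d\eta_k}{\tau_k}=O\big(\delta_k^{\beta-q/2}\big),\qquad e_k:=\#\mathcal Q_k\,\exp\big(-\tfrac12\delta_k^{2(\nu-q)}\big).$$

Both sequences are summable, because $\nu<q<2\beta$. By (10) and (11), $\mathbb E\,N_{k+1}\le(1+\theta_k)\mathbb E\,N_k+e_k$, so $\sup_k\mathbb E\,N_k<\infty$. A second use of (11) gives $\sum_k\mathbb E\,T_k<\infty$. □

**Proposition 3.1** *For $\mu$-almost every $y$, every $x^*\in K$ that satisfies*

$$F(x,y)\ge F(x^*,y)+\kappa\|x-x^*\|^2\quad\forall x\in K \tag{12}$$

*has isolated indices.*

*Proof* Let $y$ and $k_1$ be as in Lemma 3.3. By (12), $x^*\in A_k(y)$ for all $k$. Thus the set $I$ of maximizers of $h(x^*,\cdot)$ lies in every $Z_k(y)$. The intervals $[2\delta_k,4\delta_k]$, $k\ge k_1$, cover $(0,4\delta_{k_1}]$. Distinct points of $I$ are therefore more than $4\delta_{k_1}$ apart, and $I$ is finite.

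Let $\omega\in\Omega$ satisfy $0<t:=\operatorname{dist}(\omega,I)\le\delta_{k_1}$, and let $\omega_0\in I$ be nearest to it. Put $\varepsilon:=\varepsilon_0(t/16)^{q/2}$. We claim that

$$h_\Omega(x^*)-h(x^*,\omega)>\varepsilon(t/2)^\beta. \tag{13}$$

Suppose not. Let $\bar\omega$ maximize $\omega'\mapsto h(x^*,\omega')-\varepsilon|\omega'-\omega|^\beta$ on $\Omega$. Comparison with $\omega'=\omega$ gives

$$\varepsilon|\bar\omega-\omega|^\beta\le h(x^*,\bar\omega)-h(x^*,\omega)\le\varepsilon(t/2)^\beta,$$

so $t/2\le|\bar\omega-\omega_0|\le3t/2$. Choose $k\ge k_1$ with $|\bar\omega-\omega_0|\in[2\delta_k,4\delta_k]$. Then $\delta_{k+1}\ge t/16$, and hence $\varepsilon\le\varepsilon_{k+1}$.

Since $|\cdot|^\beta$ satisfies the triangle inequality, the maximality of $\bar\omega$ implies

$$h(x^*,\omega')\le h(x^*,\bar\omega)+\varepsilon|\omega'-\bar\omega|^\beta\quad\forall\omega'\in\Omega.$$

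Thus $\bar\omega$ and $\omega_0$ both belong to $Z_{k+1}(y)$, contrary to Lemma 3.3. This proves (13).

The right-hand side of (13) is a positive constant times $t^\gamma$, so (6) holds when $\operatorname{dist}(\omega,I)\le\delta_{k_1}$. By compactness it holds on all of $\Omega$ after decreasing $a$. □

## 4 Almost Sure Existence of Augmented Lagrange Multipliers

We first record, with short proofs, the two known generic properties mentioned in the introduction; compare [15] and [14].

**Lemma 4.1** *Let $K\subset\mathbb R^n$ be nonempty and compact, and let $\psi:K\to\mathbb R$ be lsc. For almost every $c$ there are $x^*\in K$ and $\kappa>0$ such that*

$$\psi(x)+\langle c,x\rangle\ge\psi(x^*)+\langle c,x^*\rangle+\kappa\|x-x^*\|^2\quad\forall x\in K.$$

*Proof* The function $\psi^*(u):=\max_{x\in K}\{\langle u,x\rangle-\psi(x)\}$ is convex and Lipschitz. By Alexandrov's theorem [22], it has a second-order expansion at almost every $u$. At such a point put $x^*=\nabla\psi^*(u)$. The expansion for small $w$ and the Lipschitz bound for large $w$ give $M>0$ with

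$$\psi^*(u+w)\le\psi^*(u)+\langle x^*,w\rangle+M\|w\|^2\quad\forall w\in\mathbb R^n.$$

Insert $w=(x-x^*)/(2M)$ into $\psi(x)\ge\langle u+w,x\rangle-\psi^*(u+w)$. This yields

$$\psi(x)-\langle u,x\rangle\ge-\psi^*(u)+\|x-x^*\|^2/(4M).$$

The left-hand side attains the value $-\psi^*(u)$ on $K$, necessarily at $x^*$. Take $c=-u$. □

**Lemma 4.2** *Fix $(c,y)$ and a nonempty compact $K\subset X$. For almost every $t\in\mathbb R$, either $K$ contains no point with $h_\Omega+t\le0$, or there is an integer $r\ge1$ such that $f_c+r(h_\Omega+t)^+$ attains its minimum over $K$ at such a point.*

*Proof* Let $v(t):=\min\{f_c(x):x\in K,\ h_\Omega(x)+t\le0\}$. This function is nondecreasing and bounded below, and it is finite exactly on an interval $(-\infty,\bar t\,]$. It is therefore differentiable at almost every $t<\bar t$. At such a point there is an integer $r\ge1$ with $v(t-s)\ge v(t)-rs$ for all $s\ge0$. For $x\in K$ and $s=(h_\Omega(x)+t)^+$, we get $f_c(x)\ge v(t-s)\ge v(t)-rs$. Hence any point attaining $v(t)$ minimizes the penalized function. □

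We can now state the main result.

**Theorem 4.1** *Let Assumption 2.1 hold, and let $\mu$ be a $\nu$-rough Gaussian measure with $\nu<2\beta$. There is a Borel set $\mathcal G\subset\mathbb R^n\times C(\Omega)$ with null complement, depending on $\mu$ only through $\nu$, such that the following statements hold for every $(c,y)\in\mathcal G$.*

*(i) At every local minimizer $x^*$ of (SIP), the active set $I(x^*)$ is finite. If it is nonempty, then $x^*$ has isolated indices. Moreover, there are $r,\kappa>0$ such that*

$$f_c(x)+rh^+_{I(x^*)}(x)\ge f_c(x^*)+\kappa\|x-x^*\|^2\quad\text{for all }x\in X\text{ near }x^*. \tag{14}$$

*(ii) If Assumption 2.2 holds, then (SIP) has a unique solution $x^*$, and there is a finite $\Gamma\supset I(x^*)\cup\Gamma_0$ such that $x^*$ is the unique solution of $(P^\Gamma)$. Every $\lambda\in\mathbb R^\Gamma_+$ is an augmented Lagrange multiplier of (SIP) on $\Gamma$, for every augmenting function of order $p\le1$.*

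In particular, every $\lambda$ with positive entries on $\Gamma$ is an augmented Lagrange multiplier in the sense of [7].

*Proof* Let $\mathcal K$ be the countable family of nonempty intersections of $X$ with closed balls of rational center and positive rational radius. For $K\in\mathcal K$ and an integer $r\ge1$, put $F_r:=f_c+rh_\Omega^+$ on $K$.

*Step I* We construct $\mathcal G$ from three kinds of sets of pairs $(c,y)$:

- $\mathcal A_{K,r}$: the function $F_r$ satisfies (12) for some $x^*\in K$ and $\kappa>0$;
- $\mathcal B_{K,r}$: the same holds with a point $x^*$ that has isolated indices;
- $\mathcal C_K$: either $K$ contains no feasible point, or some $F_r$ has a feasible minimizer over $K$.

These sets are Borel. Indeed, $\mathcal B_{K,r}$ is the union over $m\ge1$ of the sets of pairs for which there are $x^*\in K$ and $\omega_1,\dots,\omega_m\in\Omega$ satisfying (12) with $\kappa=1/m$ and

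$$h(x^*,\omega)+\tfrac1m\min_i|\omega-\omega_i|^\gamma\le h(x^*,\omega_j)\quad\forall\omega\in\Omega,\ j=1,\dots,m.$$

Each of these sets is closed, by compactness and the lower semicontinuity of $f$. In the same way $\mathcal A_{K,r}$ is a countable union of closed sets, and $\mathcal C_K$ is the union of an open set and countably many closed sets.

By Lemma 4.1, applied for each $y$, and Fubini's theorem, $\mathcal A_{K,r}$ has null complement. By Proposition 3.1, applied for each $c$ and each $\kappa=1/m$, the set $\mathcal A_{K,r}\setminus\mathcal B_{K,r}$ is null. By Lemmas 4.2 and 2.2, with $w_1\equiv1$, the set $\mathcal C_K$ has null complement. Hence so does

$$\mathcal G:=\bigcap_{K\in\mathcal K}\Big(\mathcal C_K\cap\bigcap_{r\ge1}\mathcal B_{K,r}\Big).$$

*Step II* Let $(c,y)\in\mathcal G$ and $K\in\mathcal K$, and let $x^*$ minimize $f_c$ over the feasible points of $K$. Choose $r$ such that $F_r$ has a feasible minimizer $\bar x$. Then $F_r(x^*)=f_c(x^*)\le f_c(\bar x)=F_r(\bar x)$, so $x^*$ also minimizes $F_r$. Since $(c,y)\in\mathcal B_{K,r}$, this minimizer is unique. Thus $x^*$ is the only minimizer of $f_c$ over the feasible points of $K$, it has isolated indices, and for some $\kappa>0$,

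$$f_c(x)+rh_\Omega^+(x)\ge f_c(x^*)+\kappa\|x-x^*\|^2\quad\forall x\in K. \tag{15}$$

*Step III* Let $x^*$ be a local minimizer. Step II applies with some $K\in\mathcal K$ that is a neighborhood of $x^*$ in $X$. If $h_\Omega(x^*)<0$, then $I(x^*)=\emptyset$ and $h_\Omega^+=0$ near $x^*$, so (15) gives (14). If $h_\Omega(x^*)=0$, then $I(x^*)$ is the finite set of maximizers of $h(x^*,\cdot)$. In this case Lemma 3.1 and (15) give (14) with $\kappa/2$ in place of $\kappa$. This proves (i).

Under Assumption 2.2, Step II with some $K\supset\Theta$ shows that the solution is unique. By (14), Proposition 2.1 applies, and (ii) follows. □

The theorem has a consequence that refers to no particular noise. Let $C^\alpha(\Omega)$ be the space of restrictions to $\Omega$ of functions in $C^\alpha(\mathbb R^d)$, with the quotient norm. A subset of a Banach space is *prevalent* [13] if it contains a Borel set all of whose translates have full measure for one compactly supported probability measure.

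**Corollary 4.1** *Let Assumption 2.1 hold and $0<\alpha<2\beta$. The set of pairs $(c,y)$ for which statements (i) and (ii) of Theorem 4.1 hold is prevalent in $\mathbb R^n\times C^\alpha(\Omega)$.*

*Proof* Choose $\nu\in(\alpha,2\beta)$. Let $P$ be the product of the standard normal law on $\mathbb R^n$ and the law of (3) with $y_0=0$. It is concentrated on a closed separable subspace of $\mathbb R^n\times C^\alpha(\Omega)$, and so is tight. Translating $P$ changes only the means, and $\mathcal G$ does not depend on them. By Theorem 4.1, every translate of $\mathcal G\cap(\mathbb R^n\times C^\alpha(\Omega))$ has full $P$-measure. Condition $P$ on a compact set of positive measure. □

We now show that, for $\beta=1$, neither the bound $\alpha<2$ nor the linear term can be removed. Both examples use the following data.

Let $1<\alpha\le2$ and $\Omega=[-1,1]$. By Assouad's theorem [23], for some $n$ there is $u:[-1,1]\to\mathbb R^{n-1}$ such that $\|u(s)-u(s')\|$ lies between two positive multiples of $|s-s'|^{\alpha-1}$. For $\alpha=2$ take $n=2$ and $u(s)=s$. Define

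$$X:=\{(u(s),t):|s|\le1,\ |t|\le2\},\qquad f(u(s),t):=t,\qquad g((u(s),t),\omega):=\omega^2-5|\omega-s|^\alpha-t.$$

The derivative $\partial_\omega g$ is $(\alpha-1)$-Hölder in $s$, uniformly in $\omega$, and hence Lipschitz in $x\in X$. Thus Assumption 2.1 holds with $\beta=1$.

Let $\mathcal U$ be the set of all $y\in C^1(\Omega)$ with $\|y\|_\infty\le1/4$ and $|y'(\omega)-y'(\omega')|\le|\omega-\omega'|^{\alpha-1}$. It contains a neighborhood of $0$ in $C^\alpha(\Omega)$. For $y\in\mathcal U$ put

$$\psi(\omega):=\omega^2+y(\omega),\qquad t_\Gamma(s):=\max_{\omega\in\Gamma}\{\psi(\omega)-5|\omega-s|^\alpha\}.$$

The constraints indexed by $\Gamma$ read $t\ge t_\Gamma(s)$. Since $-1/4\le\psi(s)\le t_\Omega(s)\le5/4$ and $X$ is compact, Assumption 2.2 holds.

**Example 4.1** (*The bound $\alpha<2$ is sharp.*) Let $\alpha=2$, $y\in\mathcal U$ and $|c_1|,|c_2|\le1/10$. Then $\mathrm{val}$ is the minimum of $c_1s+(1+c_2)t_\Omega(s)$ on $[-1,1]$. Since $t_\Omega(\pm1)\ge3/4$ and $t_\Omega(0)\le1/4$, it is attained at an interior point $s^*$. The function $\psi(\omega)-5(\omega-s^*)^2$ is strictly concave, so it has a unique maximizer $\omega^*$.

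Let $\Gamma$ be finite with $\omega^*\in\Gamma$. Near $s^*$ we have $t_\Gamma(s)=\psi(\omega^*)-5(\omega^*-s)^2$. Thus $c_1s+(1+c_2)t_\Gamma(s)$ is strictly concave there and equals $\mathrm{val}$ at $s^*$, so it takes smaller values nearby. Hence every finite discretization has optimal value below $\mathrm{val}$. By Lemma 2.1(i), no augmented Lagrange multiplier exists, for any augmenting function.

This happens on a neighborhood of the origin in $\mathbb R^2\times C^{\alpha'}(\Omega)$ for every $\alpha'\ge2$. It also happens with positive probability for the noise (3) with $y_0=0$ and $\nu>2$, since a centered Gaussian measure on $C^2(\Omega)$ charges every ball around $0$.

**Example 4.2** (*The linear term is needed.*) Let $1<\alpha<2$, $y\in\mathcal U$ and $c=0$. The function $\psi$ attains its minimum at an interior point $s^*$, so $\psi'(s^*)=0$. The derivative $\psi'$ is $(\alpha-1)$-Hölder with constant at most 5. Therefore

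$$\psi(\omega)-5|\omega-s^*|^\alpha<\psi(s^*)\quad\forall\omega\ne s^*. \tag{16}$$

Thus $t_\Omega(s^*)=\psi(s^*)$, and $t_\Omega\ge\psi$ gives $\mathrm{val}=\psi(s^*)$.

Let $\Gamma$ be finite, and let $s\neq s^*$ be close to $s^*$. By (16) and continuity, each term in $t_\Gamma(s)$ with $\omega\ne s^*$ is below $\psi(s^*)$. A term with $\omega=s^*$ is below it as well. Again every finite discretization has optimal value below $\mathrm{val}$. So, with $c=0$, no multiplier exists for any $y$ in a neighborhood of $0$ in $C^\alpha(\Omega)$.

**Remark 4.1** Theorem 4.1 does not reduce the feasible set to finitely many constraints. Take the data above with $\alpha=2$ and any $y\in C^1(\Omega)$ with $\|y\|_\infty\le1/4$. For $|s|\le1/10$, every maximizer defining $t_\Omega(s)$ is interior and satisfies $\psi'(\omega)=10(\omega-s)$. Different values of $s$ thus need different indices. For $1<\nu<2$ the centered noise (3) produces such $y$ with positive probability, and the theorem still applies.

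## 5 Second-order Conditions and the Proximal Lagrangian

In this section $X=\mathbb R^n$, the functions $f$ and $g(\cdot,\omega)$ are twice continuously differentiable, and $\nabla_xg$ and $\nabla_{xx}^2g$ are continuous on $\mathbb R^n\times\Omega$. We follow the approach of Spingarn and Rockafellar [11], using the following standard form of Sard's lemma.

**Lemma 5.1** *Let $E\subset\mathbb R^N$ and $\Phi:E\to\mathbb R^N$. Suppose that for each $e\in E$ there is a matrix $M(e)$ with $\Phi(e')=\Phi(e)+M(e)(e'-e)+o(\|e'-e\|)$ as $e'\to e$ in $E$. Then $\Phi$ maps $\{e:\det M(e)=0\}$, and every Lebesgue null subset of $E$, to Lebesgue null sets.*

*Proof* The set $E$ is a countable union of sets $E'$ on which $\Phi$ is Lipschitz. Extend $\Phi|_{E'}$ to a Lipschitz map $\tilde\Phi$ on $\mathbb R^N$. Almost every $e\in E'$ is a density point of the closure of $E'$ and a point of differentiability of $\tilde\Phi$. At such a point $D\tilde\Phi(e)=M(e)$. A Lipschitz map sends null sets to null sets and, by the area formula, also sends $\{\det D\tilde\Phi=0\}$ to a null set [22]. □

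**Theorem 5.1** *Let the data be as above, let Assumption 2.1 hold, and let $\mu$ be $\nu$-rough with $\nu<2\beta$. For almost every $(c,y)$ the following statements hold.*

*(i) At every local minimizer $x^*$ of (SIP), the gradients $\nabla_xg(x^*,\omega)$, $\omega\in I(x^*)$, are linearly independent. There is a KKT multiplier $\lambda^*$ that is positive on $I(x^*)$. The matrix*

$$W:=\nabla^2f(x^*)+\sum_{\omega\in I(x^*)}\lambda^*(\omega)\nabla_{xx}^2g(x^*,\omega)$$

*is positive definite on the orthogonal complement of these gradients.*

*(ii) Suppose that Assumption 2.2 holds, and let $x^*$ and $\Gamma$ be as in Theorem 4.1(ii). Then $\lambda^*$, extended by zero, is an augmented Lagrange multiplier on $\Gamma$ for every augmenting function of order $p\le2$.*

*Proof* *Step I* We identify a null set of degenerate perturbations. Fix $k$ and cubes $Q_1,\dots,Q_m\in\mathcal Q_k$ whose centers are at least $2\delta_k$ apart. Then $\varphi_{Q_j}$ equals 1 on $Q_j$ and 0 on the other cubes.

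Let $\mathcal N$ be the set of pairs $(c,y)$ for which there are $x\in\mathbb R^n$, $\lambda\in\mathbb R^m$, $a>0$ and $\omega_j\in Q_j\cap\Omega$ such that

$$h(x,\omega_j)=0,\qquad h(x,\omega)\le-a|\omega-\omega_j|^\gamma\quad\forall\omega\in Q_j\cap\Omega,\quad j=1,\dots,m,$$

$$\nabla f(x)+c+J\lambda=0,\qquad\lambda_1\cdots\lambda_m\det M=0.$$

Here $J$ has columns $\nabla_xg(x,\omega_j)$, and

$$M:=\begin{pmatrix}\nabla^2f(x)+\sum_j\lambda_j\nabla_{xx}^2g(x,\omega_j)&J\\J^\top&0\end{pmatrix}.$$

The set $\mathcal N$ is a countable union of closed sets. We show that it is null.

Fix $y$. Let $D$ be the set of all $x$ such that, for each $j$, there are $\omega_j(x)\in Q_j\cap\Omega$ and $a>0$ with

$$h(x,\omega)\le h(x,\omega_j(x))-a|\omega-\omega_j(x)|^\gamma\quad\forall\omega\in Q_j\cap\Omega.$$

On $D\times\mathbb R^m$ define

$$\Phi(x,\lambda):=-\Big(\nabla f(x)+\sum_j\lambda_j\nabla_xg(x,\omega_j(x)),\ h(x,\omega_1(x)),\dots,h(x,\omega_m(x))\Big).$$

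If $(c,y+\sum_js_j\varphi_{Q_j})\in\mathcal N$, then $(c,s)=\Phi(x,\lambda)$ at a point where $\lambda_1\cdots\lambda_m\det M=0$.

Fix $x\in D$ and let $x'\to x$ in $D$. Write $\omega=\omega_j(x)$ and $\omega'=\omega_j(x')$. By (1),

$$\big[h(x,\omega)-h(x,\omega')\big]+\big[h(x',\omega')-h(x',\omega)\big]\le L\|x'-x\|\,|\omega'-\omega|^\beta.$$

The first bracket is at least $a|\omega'-\omega|^\gamma$, and the second is nonnegative. Since $\beta/(\gamma-\beta)>1$, it follows that $|\omega'-\omega|^\beta=o(\|x'-x\|)$, and that the second bracket is $o(\|x'-x\|)$. By (1) again,

$$\|\nabla_xg(x',\omega')-\nabla_xg(x',\omega)\|\le L|\omega'-\omega|^\beta=o(\|x'-x\|).$$

Thus the indices may be frozen when $\Phi$ is differentiated relative to its domain, and its derivative is $-M$. Lemmas 5.1 and 2.2 show that $\mathcal N$ is null. There are countably many choices of cubes, so we may assume that $(c,y)\in\mathcal G$ lies in none of the sets $\mathcal N$.

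*Step II* We prove (i). If $I(x^*)=\emptyset$, it follows directly from (14). Otherwise let $I(x^*)=\{\omega_1,\dots,\omega_m\}$. By (14), $x^*$ locally minimizes the maximum of the smooth functions $f_c$ and $f_c+rh(\cdot,\omega_j)$. This gives $\lambda^*\ge0$ with $\nabla f(x^*)+c+J\lambda^*=0$.

Choose cubes $Q_j\ni\omega_j$ so small that they are separated as in Step I and that $\operatorname{dist}(\omega,I(x^*))=|\omega-\omega_j|$ on $Q_j$. By (6) and $(c,y)\notin\mathcal N$, all $\lambda_j^*$ are positive and $M$ is nonsingular. In particular, $J$ has full column rank.

By (14), $x^*$ is a local minimizer of $(P^{I(x^*)})$. The second-order necessary condition for this finite problem makes $W$ positive semidefinite on $\ker J^\top$. If $v\in\ker J^\top$ and $v^\top Wv=0$, then $Wv=Jw$ for some $w$. Hence $(v,-w)\in\ker M$, and $v=0$.

*Step III* We prove (ii), using the classical local argument for the quadratic augmented Lagrangian [2]. Write $I=I(x^*)$. By (i), $W+2r_1JJ^\top$ is positive definite for some $r_1>0$. Therefore, on a neighborhood $U$ of $x^*$,

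$$f_c(x)+\sum_{\omega\in I}\big(\lambda^*(\omega)h(x,\omega)+r_1h(x,\omega)^2\big)\ge\mathrm{val}.$$

Shrink $U$ so that $-h(x,\omega)\le\lambda^*(\omega)/(2r_1)$ for $x\in U$ and $\omega\in I$. The function $\zeta\mapsto-\lambda^*(\omega)\zeta+r_1\zeta^2$ decreases for $\zeta\le\lambda^*(\omega)/(2r_1)$. Hence every admissible pair with $x\in U$ satisfies

$$f_c(x)-\langle\lambda^*,z\rangle+r_1\|z\|_1^2\ge\mathrm{val}. \tag{17}$$

The point $x^*$ is the unique solution of $(P^\Gamma)$, and $\Theta$ is compact. So there is $\rho\in(0,\rho_0]$ such that $h_\Gamma^+(x)\le\rho$ and $f_c(x)\le\mathrm{val}+\rho$ together imply $x\in U$. Consider an admissible pair with $\|z\|_1\le\rho/(1+\|\lambda^*\|_\infty)$. If $x\notin U$, then $f_c(x)>\mathrm{val}+\rho$, and (17) holds again.

Since $\sigma$ dominates a positive multiple of $\|z\|_1^2$ near $0$, Lemma 2.1(ii) completes the proof. □

**Remark 5.1** Statement (i) contains the KKT conditions and the second-order condition assumed in [7, Lemma 4.3]. The matrix $W$ has no term for the movement of the indices. In (ii), the multiplier has at most $n$ nonzero entries, but the augmenting function acts on $\Gamma$, which may be larger than its support. This differs from the convention $\Gamma=\operatorname{supp}\lambda$ of [7]. The proof of Corollary 4.1 shows that both statements are also prevalent in $\mathbb R^n\times C^\alpha(\Omega)$ for $\alpha<2\beta$.

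## 6 Conclusions

Under a mixed Lipschitz condition, almost every perturbation by a linear term and a right-hand side of class $C^\alpha$, $\alpha<2$, has the following property. If the perturbed problem is feasible and satisfies the boundedness assumption, then it has the same unique solution as a finite discretization, and it has a finitely supported augmented Lagrange multiplier for every augmenting function of order 1. The statement fails for $\alpha\ge2$, and it fails without the linear term for every $\alpha>1$.

Three questions remain. We have not decided the case of Gaussian noise of smoothness exactly $\nu=2$. For $\beta<1$, we do not know whether the bound $2\beta$ is sharp. Finally, our proof gives no estimate for the size of $\Gamma$ or for the penalty parameter in terms of the amplitude of the noise.

## References

1. Hettich, R., Kortanek, K.O.: Semi-infinite programming: theory, methods, and applications. SIAM Rev. **35**, 380–429 (1993)
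2. Rockafellar, R.T.: Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM J. Control **12**, 268–285 (1974)
3. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
4. Zhou, Y.Y., Yang, X.Q.: Some results about duality and exact penalization. J. Glob. Optim. **29**, 497–509 (2004)
5. Shapiro, A., Sun, J.: Some properties of the augmented Lagrangian in cone constrained optimization. Math. Oper. Res. **29**, 479–491 (2004)
6. Rückmann, J.-J., Shapiro, A.: Augmented Lagrangians in semi-infinite programming. Math. Program. **116**, 499–512 (2009)
7. Burachik, R.S., Yang, X.Q., Zhou, Y.Y.: Existence of augmented Lagrange multipliers for semi-infinite programming problems. J. Optim. Theory Appl. **173**, 471–503 (2017)
8. Dolgopolik, M.V.: Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle. Math. Program. **166**, 297–326 (2017)
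9. Dolgopolik, M.V.: Augmented Lagrangian functions for cone constrained optimization: the existence of global saddle points and exact penalty property. J. Glob. Optim. **71**, 237–296 (2018)
10. Dolgopolik, M.V.: Exact penalty functions and global saddle points of augmented Lagrangians for well-posed constrained optimization problems. arXiv:2508.16462 (2025)
11. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
12. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
13. Hunt, B.R., Sauer, T., Yorke, J.A.: Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. Bull. Am. Math. Soc. **27**, 217–238 (1992)
14. Clarke, F.H.: A new approach to Lagrange multipliers. Math. Oper. Res. **1**, 165–174 (1976)
15. Drusvyatskiy, D., Lewis, A.S.: Generic nondegeneracy in convex optimization. Proc. Am. Math. Soc. **139**, 2519–2527 (2011)
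16. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7**, 105–113 (1987)
17. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
18. Abramson, J., Evans, S.N.: Lipschitz minorants of Brownian motion and Lévy processes. Probab. Theory Relat. Fields **158**, 809–857 (2014)
19. Han, S.-P., Mangasarian, O.L.: Exact penalty functions in nonlinear programming. Math. Program. **17**, 251–269 (1979)
20. Wendland, H.: Scattered Data Approximation. Cambridge University Press, Cambridge (2005)
21. Bogachev, V.I.: Gaussian Measures. American Mathematical Society, Providence (1998)
22. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
23. Assouad, P.: Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France **111**, 429–448 (1983)
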